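# Guarding a Jittering Line with an Attached Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution of the game of guarding a translating line survives an arbitrarily small random jitter of the Target. The Defender rides on a segment of length $L$ whose motion is perturbed by isotropic Brownian noise. The Attacker maximizes the expected miss distance at first contact and has no deadline. The speeds satisfy $v_T<v_A<v_D-v_T$, as in the noise-free game. We prove that, as the noise vanishes, the upper and lower Values converge to the larger of the noise-free miss distance and $\frac L2(1-v_D/v_*)$. The critical speed $v_*$ is explicit. For $v_T=0$ it equals $\varphi^{5/2}v_A\approx3.33\,v_A$, where $\varphi$ is the golden ratio. Thus the Defender-winning region is unchanged in the limit if $v_D\ge v_*$, and is empty otherwise. For an infinitely long Target and $v_D<v_*$, the Value is infinite at every positive noise level.

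## I. INTRODUCTION

Solutions of pursuit-evasion games are often used as safety certificates: a state on the correct side of the barrier is safe against every opponent. Such a certificate is most useful if it survives small disturbances. This paper examines that issue for the defense of a moving Target.

The Target-guarding problem goes back to Isaacs [1]. In its *perimeter-defense* variants the Defender is confined to the boundary of the Target [2], [3]. Teams of slow Defenders on a closed boundary have also been studied [4]. In these works the Target is stationary and the motion is deterministic.

Das and Shishika [5] attached the Defender to a translating segment and found the Value and the barrier. Their analysis was extended in [6] to other directions of translation and to the Defender-winning case. The distinctive feature of their model is that the Target carries the Defender and leaves the Attacker alone. Any unsteadiness of the Target therefore moves one player relative to the other, and we ask whether the Attacker can exploit it.

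Two effects compete. The Attacker can wait for a rare lurch that throws the Defender out of position. While it waits, another rare lurch may bring the Target into contact with it next to the Defender. We determine which of these the Attacker can arrange to happen first.

Pursuit games with noise have a long history [7]. For games of fixed duration, vanishing noise is a classical way to recover the deterministic Value [8]. Over exponentially long times small noise can change the outcome, as the theory of Freidlin and Wentzell shows [9]. We borrow their quasipotential and their decomposition of a trajectory into repeated attempts. Related one-player problems include the control of small escape probabilities [10], risk-sensitive exit problems [11] and equilibrium selection [12]. To our knowledge, the small-noise limit of a guarding game without a deadline has not been determined. Our proofs use only standard stochastic calculus.

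Under the speed assumptions of [5], this paper contributes: (i) the critical Defender speed at which the barrier becomes stable under jitter; (ii) the limiting Value and asymptotically optimal strategies for a finite Target, at every admissible speed; and (iii) the limiting Value for an infinite Target with an exponentially long deadline.

## II. PROBLEM FORMULATION

We choose the unit of time so that the Attacker's maximum speed is $1$. The Target's nominal speed is then $b=v_T/v_A$, and the Defender's maximum speed relative to the Target is $w=v_D/v_A$. (In [5] the normalization is $v_D=1$.)

In its own frame the Target is $I\times\{0\}$, where $I=[0,L]$ or $I=\mathbb R$. Its displacement in the inertial frame is $bt\,e_1-\sigma W_t$. Here $e_1,e_2$ are the coordinate vectors, $\sigma>0$, and $W$ is a standard planar Brownian motion for a filtration $(\mathcal F_t)$. In the Target frame, the Attacker $A_t=(x_t,y_t)$ and the Defender $(z_t,0)$ obey

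$$
dA_t=(a_t-be_1)\,dt+\sigma\,dW_t,\qquad |a_t|\le1,\qquad z_t\in I,\quad|\dot z_t|\le w. \tag{1}
$$

We keep the assumptions of [5], up to a reflection:

- **A1)** The Attacker is faster than the Target: $0\le b<1$.
- **A2)** The Defender is faster than the Attacker along the line in both directions: $w>1+b$.
- **A3)** The Attacker starts off the line: $y_0>0$.

Both players observe the state, so the Attacker can recover $W$. An Attacker strategy is a measurable nonanticipating rule that selects $a_t$ from the history of $(W,z)$. A Defender strategy consists of a sampling period $\delta>0$ and a rule that uses the history at each multiple of $\delta$ to select the motion until the next one.

Every pair of strategies then produces a unique trajectory. Sampling serves only this purpose, since the Attacker's guarantees below hold against every adapted Defender motion.

### A. Game of Degree

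The game ends at the first contact time $\tau=\inf\{t:A_t\in I\times\{0\}\}$. For convenience, (1) is continued after $\tau$ with $a_t=0$. The Attacker maximizes and the Defender minimizes

$$
J=\mathbb E\big[\,|x_\tau-z_\tau|\,\mathbf 1\{\tau<t_{\max}\}\big],\qquad t_{\max}=e^{2\kappa/\sigma^2}, \tag{2}
$$

where $\kappa\in(0,\infty]$. The main case is $\kappa=\infty$, which means that there is no deadline.

The lower and upper Values are $V_\sigma^-=\sup\inf J$ and $V_\sigma^+=\inf\sup J$, so $V_\sigma^-\le V_\sigma^+$. In the *Game of Kind*, we say that the Defender *wins in the limit* if $V_\sigma^+\to0$ as $\sigma\to0$.

Without noise the Attacker's best plan is a straight run [5]. Its miss distance is

$$
V_0=\max\Big\{0,\ \sup\big\{|X-z_0|-wt:\ X\in I,\ t>0,\ |(X+bt,0)-A_0|\le t\big\}\Big\}. \tag{3}
$$

The noise-free Defender-winning region, with its barrier, is $\{V_0=0\}$.

**Lemma 1.** *We have $\liminf_{\sigma\to0}V_\sigma^-\ge V_0$. Moreover, there are random variables $\Psi_\sigma\ge0$, converging to $V_0$ in $L^1$, such that $|x_\tau-z_0|-w\tau\le\Psi_\sigma$ on $\{\tau<\infty\}$ for every Attacker control.*

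*Proof.* By A1 the least arrival time is continuous in $X$, so it suffices to use interior points of $I$ in (3). A straight run to such a point crosses the Target transversally. Under the same constant control, $(x_\tau,\tau)\to(X,t)$ in probability. Since $|z_\tau-z_0|\le w\tau$, the first claim follows.

Define $\Psi_\sigma$ by (3), with the last constraint relaxed to $|(X+bt,0)-A_0|\le t+\sigma|W_t|$. For $\sigma\le1$, every admissible pair satisfies

$$
|X-z_0|-wt\le|x_0-z_0|+|W_t|-(w-1-b)t .
$$

By A2, this gives an integrable bound on $\Psi_\sigma$ and confines the pairs with positive objective to a random compact set. Hence $\Psi_\sigma\downarrow V_0$ almost surely and in $L^1$. ∎

## III. INFINITE LENGTH TARGET

We begin with the infinite Target, where there are no endpoint effects. Lemmas 2–5 hold for both choices of $I$ and are used again in Section IV.

### A. Critical Speed

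The following comparison motivates the definitions. An Attacker that climbs at full speed from height $h$ still meets the line with probability $e^{-2h/\sigma^2}$. A noise displacement of size $d$ in time $T$ has probability of order $e^{-d^2/(2\sigma^2T)}$. The exponents agree when $d=2\sqrt{hT}$. This suggests that a patient Attacker can cover the distance $T+2\sqrt{hT}$ in time $T$.

For $t\ge t_0:=(\sqrt2-1)^2$ and $c>1$, define

$$
\ell(t)=\sqrt{(t+2\sqrt t)^2-1},\qquad \mu(c)=\max_{t\ge t_0}\,\big(\ell(t)-ct\big). \tag{4}
$$

The maximum is attained at some $t>t_0$, because $\ell'(t_0+)=\infty$ and $\ell(t)/t\to1$ as $t\to\infty$. The function $\mu$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Therefore

$$
\gamma(w)=\tfrac12\big(\mu(w+b)+\mu(w-b)\big) \tag{5}
$$

has a unique zero $w_*>1+b$, and is positive exactly when $w<w_*$. Equivalently,

$$
w_*=\max_{t_+,\,t_-\ge t_0}\frac{\ell(t_+)+\ell(t_-)+b\,(t_--t_+)}{t_++t_-}. \tag{6}
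$$

In the original units, the critical speed is $v_*=w_*v_A$.

With $r=1/\sqrt t$ we have $(\ell(t)/t)^2=(1+2r)^2-r^4$. The derivative in $r$ is $-4(r+1)(r^2-r-1)$. The maximum is thus at $r=\varphi=(1+\sqrt5)/2$ and equals $\varphi^6-\varphi^4=\varphi^5$. By (6),

$$
\varphi^{5/2}\le w_*\le\varphi^{5/2}+b, \tag{7}
$$

and the upper bound is strict when $b>0$.

We also need a dual form of (4). Let $t$ be a maximizer, and put

$$
D=t+2\sqrt t,\qquad (p,q)=\frac{(\ell(t),1)}{D\sqrt t},\qquad r=\sqrt{p^2+q^2}=\frac1{\sqrt t}.
$$

The condition $\ell'(t)=c$ reads $D(1+r)/\ell(t)=c$, that is, $r+r^2=cp$. Also $p\ell(t)+q=\sqrt t+2$ and $cpt=\sqrt t+1$. So for each $c>1$ there are $p,q>0$ with

$$
r+r^2=cp,\qquad \mu(c)=\frac{1-q}{p}. \tag{8}
$$

### B. Attacker Strategy

Fix a launch point $B=(x_B,h)$ with $h>0$, and times $t_\pm>t_0$. Put

$$
X_\pm=x_B+h\big(\pm\ell(t_\pm)-bt_\pm\big),\qquad R=\tfrac12\big(X_+-X_--wh(t_++t_-)\big). \tag{9}
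$$

The Attacker dives repeatedly from $B$ toward one of the points $X_\pm$. It abandons each dive as soon as the noise stops pushing it along.

**Lemma 2.** *Suppose that $X_\pm$ are interior points of $I$. For each $\eta>0$ there is an Attacker strategy for which*

$$
\mathbb P\big(\tau<e^{2h/\sigma^2},\ |x_\tau-z_\tau|\ge R-\eta\big)\to1\qquad(\sigma\to0).
$$

*The convergence is uniform over $z_0$, over Defender motions, and over $A_0$ in compact subsets of $\{y>0\}$.*

*Proof.* Take $\alpha\in(0,1)$ small and $0<\varepsilon<\alpha h/7$. The strategy has three modes and starts in the first. We call it a *failure* if the Attacker touches $\{y=0\}$ before the third mode.

*Return.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(y)=1$ for $y\le h-\varepsilon$ and $\chi(y)=0$ for $y\ge h$. Until $|A-B|\le\varepsilon$, use the Lipschitz feedback

$$
a=\chi(y)\,e_2+(1-\chi(y))\,\frac{B-A}{|B-A|}.
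$$

Let $U(A)=|A-B|+(1-b)^{-1}\int_y^\infty\chi$. Wherever $\chi>0$ we have $y<h$, and hence $a\cdot e_2\ge\chi$. For small $\sigma$, the drift of $U$ is therefore at most

$$
\chi-(1-b)-\frac{\chi^2}{1-b}+O(\sigma^2)\le-\frac{1-b}2 .
$$

So a return from $A$ has expected duration at most $2U(A)/(1-b)$.

The drift of $e^{-2y/\sigma^2}$ is $2\sigma^{-2}(1-a\cdot e_2)e^{-2y/\sigma^2}$, which vanishes for $y\le h-\varepsilon$. By optional stopping, the return fails with probability at most

$$
e^{-2y/\sigma^2}+\frac{8U(A)}{(1-b)\sigma^2}\,e^{-2(h-\varepsilon)/\sigma^2}. \tag{10}
$$

*Dive.* Restart the clock and $W$ at the end of the return, and let $z$ be the Defender's position at that moment. The two numbers $|X_\pm-z|-wht_\pm$ have sum at least $2R$. Choose a sign for which the number is at least $R$, and write $X,\bar t$ for the corresponding $X_\pm,t_\pm$. Set

$$
a=\frac{(\pm\ell(\bar t),-1)}{\bar t+2\sqrt{\bar t}},\qquad n=\frac{2a}{\sqrt{\bar t}}.
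$$

Then $|a|=1$, $|n|<5$, and $a+n-be_1=((X,0)-B)/(h\bar t)$. Hold the control $a$ until

$$
\zeta=\min\big\{(1-\alpha)h\bar t,\ \inf\{t:|\sigma W_t-nt|=\varepsilon\}\big\}.
$$

If $\zeta=(1-\alpha)h\bar t$, commit. Otherwise begin another return.

During the dive, $A_t$ is within $2\varepsilon$ of $B+t(a+n-be_1)$. In particular $y_t\ge h-t/\bar t-2\varepsilon>0$, so a dive cannot fail.

Condition on the past, and let $\mathbb Q$ be the measure under which $W_t-nt/\sigma$ is a Brownian motion up to time $\zeta$. By Girsanov's theorem, on $\mathcal F_\zeta$,

$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\frac{2\zeta/\bar t+n\cdot(\sigma W_\zeta-n\zeta)}{\sigma^2}\Big),\qquad |n\cdot(\sigma W_\zeta-n\zeta)|\le5\varepsilon .
$$

For small $\sigma$, the dive ends in commitment with $\mathbb Q$-probability at least $1/2$. Using also $y_\zeta\ge h-\zeta/\bar t-2\varepsilon$, we obtain

$$
\mathbb P(\text{commit})\ge\pi_\sigma:=\tfrac12e^{-(2(1-\alpha)h+5\varepsilon)/\sigma^2},\qquad
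\mathbb E\,e^{-2y_\zeta/\sigma^2}\le e^{-(2h-9\varepsilon)/\sigma^2}.
$$

Call a dive together with the following return a *cycle*. Dives end in a bounded set. By (10), given the past, a cycle has expected duration at most $C$ and fails with probability at most $C\sigma^{-2}e^{-(2h-9\varepsilon)/\sigma^2}$. Here $C$ does not depend on $\sigma$ or on the Defender.

The expected number of cycles until commitment or failure is at most $1/\pi_\sigma$. Including the initial return, the total probability of failure is at most

$$
o(1)+2C\sigma^{-2}e^{-(2\alpha h-14\varepsilon)/\sigma^2}\to0 .
$$

The expected time until commitment or failure is $O(1/\pi_\sigma)=o(e^{2h/\sigma^2})$, so Markov's inequality gives the time bound.

*Commit.* The Attacker is now above the line and within $O(\alpha)$ of $(X,0)$. It uses $a=-e_2$. With probability tending to one, it meets the line within time $O(\alpha)$ and within distance $O(\alpha)$ of $X$. For small $\alpha$ this point belongs to $I$.

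Since the dive began, the Defender has moved at most $wh\bar t+O(\alpha)$. The miss distance is therefore at least $R-O(\alpha)$, which exceeds $R-\eta$ for small $\alpha$. ∎

### C. Defender Strategy

Next we limit the help that any Attacker can obtain from the noise. For $\Delta,A\in\mathbb R^2$, define

$$
N(\Delta)=\inf_{T>0}\frac{(|\Delta-bTe_1|+T)^2}{4T},\qquad F(A)=\inf_{X\in I}N\big(A-(X,0)\big). \tag{11}
$$

The function $F$ bounds how unlikely the Attacker can make an unwanted contact.

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\sigma_0\in(0,1]$ with the following property. For $\sigma\le\sigma_0$, every Attacker control and every $s\ge0$, on $\{s<\tau\}$,*

$$
\mathbb P\big(\tau\le s+4f+1\mid\mathcal F_s\big)\ge e^{-2((1+\eta)f+\eta)/\sigma^2},\qquad f=F(A_s).
$$

*Proof.* Condition on $\mathcal F_s$. Let $\theta=\min\{\eta/40,\,L/2\}$, with $L=\infty$ if $I=\mathbb R$. Choose $X,T$ for which the quotient in (11) is at most $f+\theta$. Then $T\le4(f+\theta)$. Choose $X'$ with $|X'-X|\le\theta$ and $[X'-\theta,X'+\theta]\subset I$.

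Let $g$ be the path that goes from $A_s$ to $(X,0)$ at constant velocity in time $T$. It then moves at unit speed to $(X',\theta)$, and finally to $(X',-\theta)$. The last two legs take at most $4\theta$, so the whole path takes at most $4f+1$. Whatever the control, $n_t=\dot g_t+be_1-a_t$ satisfies

$$
\tfrac14\int|n_t|^2dt\le f+10\theta .
$$

Let $\mathbb Q$ have density $Z=\exp\big(\sigma^{-1}\!\int n\cdot dW-\tfrac12\sigma^{-2}\!\int|n|^2dt\big)$. Under $\mathbb Q$, the process $(A-g)/\sigma$ is a Brownian motion.

Let $E$ be the event that $|A-g|\le\theta/2$ throughout the last leg. This event forces contact. For $\sigma\le1$, the planar Gaussian density gives $\mathbb Q(E)\ge c_\theta/(1+T)$ with $c_\theta>0$.

The bound on $n$ gives $\mathbb EZ^{1+\theta}\le e^{2\theta(1+\theta)(f+10\theta)/\sigma^2}$. Hölder's inequality applied to $\mathbb Q(E)=\mathbb E[Z\mathbf 1_E]$ now yields

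$$
\mathbb P(E)\ge\mathbb Q(E)^{1+1/\theta}\,e^{-2(1+\theta)(f+10\theta)/\sigma^2}.
$$

The first factor is at least $e^{-C_\theta(1+f)}$ for a constant $C_\theta$. For small $\sigma$ this is at least $e^{-\eta(1+f)/\sigma^2}$, uniformly in $f$. The claim follows from $\theta\le\eta/40$. ∎

For $\xi\in\mathbb R^2$, define the Hamiltonian

$$
\mathcal H(\xi)=|\xi|-b\,\xi\cdot e_1+|\xi|^2 .
$$

The first two terms describe the noise-free Attacker. The last accounts for the noise.

**Lemma 4.** *Fix a finite set $\Xi$ of nonzero vectors, $\eta\in(0,1)$ and $\delta>0$. For $\sigma\le\sigma_0$ and every Attacker control there is a random variable $\Gamma\ge0$ such that, on $\{\tau<t_{\max}\}$,*

$$
\xi\cdot(A_\tau-A_s)\le\mathcal H(\xi)(\tau-s)+(1+2\eta)\min\{F(A_s),\kappa\}+\Gamma \tag{12}
$$

*for all $\xi\in\Xi$ and all sampling times $s<\tau$. Moreover, $\mathbb E\Gamma\le\eta+C\sigma^2$, where $C$ depends only on $\Xi,\eta,\delta$.*

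*Proof.* Put

$$
M_{s,\xi}=\sup_{t\ge0}\big(\sigma\,\xi\cdot(W_{s+t}-W_s)-|\xi|^2t\big).
$$

This variable is independent of $\mathcal F_s$, and $\mathbb P(M_{s,\xi}>u)=e^{-2u/\sigma^2}$ for $u\ge0$. By (1), the left side of (12) is at most $\mathcal H(\xi)(\tau-s)+M_{s,\xi}$.

Write $f_s=F(A_s)$. Let $\Gamma$ be the supremum of $\big(M_{s,\xi}-(1+2\eta)\min\{f_s,\kappa\}\big)_+$ over $\xi\in\Xi$ and sampling times $s<\min\{\tau,t_{\max}\}$. Then (12) holds, and a union bound gives

$$
\mathbb P(\Gamma>\eta+u)\le|\Xi|\,e^{-2u/\sigma^2}\ \mathbb E\sum_{s<\min\{\tau,t_{\max}\}}e^{-2((1+2\eta)\min\{f_s,\kappa\}+\eta)/\sigma^2}.
$$

Terms with $f_s>\kappa$ occur only if $\kappa<\infty$. There are at most $1+t_{\max}/\delta$ of them, and each is at most $1/t_{\max}$. They contribute at most $1+1/\delta$.

By Lemma 3 and $\sigma\le1$, the other terms contribute at most

$$
\mathbb E\sum_{s<\tau}e^{-2\eta f_s}\mathbf 1\{\tau-s\le4f_s+1\}
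\le\mathbb E\Big[\mathbf 1\{\tau<\infty\}\sum_{s<\tau}e^{-\eta(\tau-s-1)/2}\Big]
\le\frac{e^{\eta/2}}{1-e^{-\eta\delta/2}} .
$$

Integrating over $u$ completes the proof. ∎

An *aim point* is a Borel map $P:\mathbb R^2\to I$. The Defender *tracks* $P$ if, at each sampling time $s$, it heads for $P(A_s)$ at full speed and stops if it arrives.

**Lemma 5.** *Suppose that the Defender tracks $P$, that $\tau<\infty$, and that $|x_\tau-P(A_s)|\le w(\tau-s)+K$ at every sampling time $s<\tau$. Then*

$$
|x_\tau-z_\tau|\le\max\{|x_\tau-z_0|-w\tau,\ K+w\delta\}.
$$

*Proof.* Let $d(t)=|x_\tau-z_t|-w(\tau-t)$, and consider a step from $s$ to $s'=\min\{s+\delta,\tau\}$. If the Defender reaches $P(A_s)$, then $d(s')\le K+w\delta$.

Otherwise we may assume that $z_{s'}=z_s+w(s'-s)\le P(A_s)$. If $x_\tau\ge z_{s'}$, then $d(s')=d(s)$. If $x_\tau<z_{s'}$, then $|x_\tau-z_{s'}|\le|x_\tau-P(A_s)|$, so again $d(s')\le K+w\delta$. Induction on the steps gives the claim. ∎

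### D. Solution

Write $\bar y=\min\{|y|,\kappa\}$. On the infinite Target the Defender uses the aim point

$$
P(A)=x-\tfrac12\big(\mu(w-b)-\mu(w+b)\big)\,\bar y . \tag{13}
$$

**Theorem 1 (Infinite-Length Target).** *Let $I=\mathbb R$ and assume A1–A3.*

*(a) If $\kappa<\infty$, then $V_\sigma^\pm\to\max\{V_0,\ \kappa\gamma(w)\}$ as $\sigma\to0$.*

*(b) If there is no deadline and $w>w_*$, then $V_\sigma^\pm\to V_0$ as $\sigma\to0$.*

*(c) If there is no deadline and $w<w_*$, then $V_\sigma^\pm=\infty$ for every $\sigma>0$.*

*Proof. Upper bounds.* Taking $X=x-b|y|$ and $T=|y|$ in (11) gives $F(A)\le|y|$. (For $y=0$, let $T\to0$.) Let $(p_\pm,q_\pm)$ satisfy (8) for $c=w\pm b$, and put $p=\min\{p_+,p_-\}$. Let $\Xi$ consist of the four vectors $(p_+,\pm q_+)$ and $(-p_-,\pm q_-)$. By (8), $\mathcal H$ equals $wp_+$ on the first pair and $wp_-$ on the second.

Fix a sampling time $s<\tau<t_{\max}$, and write $A_s=(x,y)$ and $t=\tau-s$. Inequality (12) gives

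$$
\pm p_\pm(x_\tau-x)+q_\pm|y|\le wp_\pm t+(1+2\eta)\bar y+\Gamma .
$$

Divide by $p_\pm$ and use $|y|\ge\bar y$, (8) and (13). The result is

$$
|x_\tau-P(A_s)|\le wt+\big(\gamma(w)+2\eta/p\big)\bar y+\Gamma/p . \tag{14}
$$

In case (a), the middle term is at most $K_0=\kappa\,(\gamma(w)+2\eta/p)_+$. In case (b), it is at most $K_0=0$ once $\eta$ is small. By Lemmas 1, 4 and 5, tracking $P$ guarantees

$$
J\le\mathbb E\max\{\Psi_\sigma,K_0\}+(\eta+C\sigma^2)/p+w\delta .
$$

Let $\sigma\to0$, and then $\eta,\delta\to0$.

*Lower bounds.* Lemma 1 gives the bound $V_0$. Let $t_\pm$ attain the maximum in (4) for $c=w\pm b$. Then $R=h\gamma(w)$ in (9), and Lemma 2 with $h=\kappa$ completes (a).

For (c), fix $\sigma$ and let the Attacker use $a=e_2$ for a long time $h$. It avoids contact with probability at least $\pi_0=1-e^{-2y_0/\sigma^2}>0$. Also $A_h/h\to(-b,1)$ in probability as $h\to\infty$.

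Dividing all lengths and times by $h$ gives the same game with noise level $\sigma/\sqrt h$. Apply Lemma 2 to that game with $B=(0,1)$ and $\eta=\gamma(w)/2$. In the original units it guarantees $J\ge(\pi_0-o(1))\,h\gamma(w)/2$, which tends to infinity with $h$. ∎

For $b>0$, the aim point (13) lies behind the Attacker, whereas the Defender of [5] aims at $x$ itself. To see why, note that a Defender at $x_B$ when a dive begins concedes $|X_--x_B|-wht_-=h\mu(w-b)$. This is positive for all $w<\varphi^{5/2}+b$, a range that extends beyond $w_*$ by (7).

## IV. FINITE LENGTH TARGET

We return to $I=[0,L]$. Beyond the ends of the Target, $F(A)$ can exceed $|y|$, so the Attacker might obtain more help from the noise there. The next lemma shows that this does not raise the critical speed.

The quotient in (11) is jointly convex and homogeneous of degree one in $(\Delta,T)$, so $N$ is subadditive. Taking $T=|\Delta|/2$, $T=m$ and $T=y$, respectively, gives

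$$
N(\Delta)\le2|\Delta|,\qquad N(m,0)\le m,\qquad N(by-m,\,y)\le y+\frac{m^2}{2y} \tag{15}
$$

for $m\ge0$ and $y>0$.

Define $P_*$ to be even in $y$, and for $y\ge0$ set

$$
P_*(x,y)=\begin{cases}
(4|x|+y)/16, & x<0,\\
(11x+y)/16, & 0\le x<by,\\
x-\mu(w_*-b)\,y, & by\le x\le L+by,\\
L-y/10, & x>L+by .
\end{cases}
$$

The constants in the three outer regions are chosen for ease of verification. Lemma 5 does not require continuity.

**Lemma 6.** *There are a finite set $\Xi$ of nonzero vectors and a constant $C_*$ with the following property. Suppose that $A\in\mathbb R^2$, $X\in[0,L]$ and $t,\varepsilon\ge0$ satisfy*

$$
\xi\cdot\big((X,0)-A\big)\le\mathcal H(\xi)\,t+F(A)+\varepsilon\qquad\text{for all }\xi\in\Xi .
$$

*Then $|X-P_*(A)|\le w_*t+C_*\varepsilon$.*

*Proof.* Let $\Xi$ consist of the vectors $(p,\pm q)$ for the pairs used below. By symmetry, assume $y\ge0$. Each bound below is a fixed positive multiple of one hypothesis, so we omit $\varepsilon$. Let $[p,q]$ denote the inequality

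$$
p(X-x)+qy\le\mathcal H(p,q)\,t+F(A).
$$

For $0\le b\le1$ we have

$$
\mathcal H(1.6,\ 0.9+b/2)\le5.28,\qquad \mathcal H(-1,\ 0.9(1-b))\le3.3,
$$

$$
\mathcal H(-1.5,\ 2)\le10.25,\qquad \mathcal H(5,\ 2.25)\le36,\qquad \mathcal H(-1,\ 2)\le9 .
$$

Each left side is convex in $b$, so it suffices to check $b=0$ and $b=1$. Note also that $w_*>3.3$ by (7).

*Case $by\le x\le L+by$.* Here $F\le y$. The calculation leading to (14), with $w=w_*$ and $\bar y=y$, gives $|X-P_*|\le w_*t+\gamma(w_*)y=w_*t$.

*Case $0\le x<by$.* Apply (15) with $m=by-x\le y$ to get $F\le(1+b/2)y-x/2$. Then $[1.6,\ 0.9+b/2]$ gives

$$
1.6X\le5.28t+1.1x+0.1y,
$$

that is, $X-P_*\le3.3t$. Next, $[-1.5,\ 2]$ gives $2x+0.5y\le10.25t+1.5X$. Since $x\le y$ and $X\ge0$,

$$
P_*\le0.3\,(2x+0.5y)\le3.3t+X .
$$

*Case $x<0$.* Subadditivity gives $F\le N(x,0)+N(0,y)\le2|x|+(1+b/2)y$. Then $[1.6,\ 0.9+b/2]$ gives

$$
1.6X\le5.28t+0.4|x|+0.1y,
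$$

that is, $X-P_*\le3.3t$. Since $X\ge0$, inequality $[5,\ 2.25]$ gives $3|x|+0.75y\le36t$. Hence $P_*-X\le P_*\le3t$.

*Case $x>L+by$.* Subadditivity gives

$$
F\le N(by,y)+N(x-L-by,\,0)\le x-L+(1-b)y .
$$

Then $[-1,\ 0.9(1-b)]$ gives $L-X\le3.3t+0.1y$, that is, $P_*-X\le3.3t$. Finally, $[-1,\ 2]$ gives $L-X+y\le9t$. Since $X\le L$, we obtain $X-P_*\le y/10\le0.9t$. ∎

A Defender slower than $w_*$ contracts this aim point toward the middle of the Target:

$$
P=\text{the point of }[0,L]\text{ nearest to }\ \rho P_*+(1-\rho)\frac L2,\qquad \rho=\min\{1,\ w/w_*\}. \tag{16}
$$

This gives the main result.

**Theorem 2 (Finite-Length Target).** *Let $I=[0,L]$, assume A1–A3, and suppose that there is no deadline. Then*

$$
\lim_{\sigma\to0}V_\sigma^-=\lim_{\sigma\to0}V_\sigma^+=\max\Big\{V_0,\ \frac L2\Big(1-\frac w{w_*}\Big)\Big\}, \tag{17}
$$

*where $w_*$ is given by (6). In particular, the Defender wins in the limit if and only if $V_0=0$ and $w\ge w_*$.*

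*Proof. Lower bound.* Lemma 1 gives $V_0$. Let $t_\pm$ attain the maximum in (6). They are maximizers in (4) for $c=w_*\pm b$, so $t_\pm>t_0$. In (9) we then have $X_+-X_-=hw_*(t_++t_-)$.

Given $0<L'<L$, choose $B$ so that $X_\pm=(L\pm L')/2$. Then $R=\frac{L'}2(1-w/w_*)$. Apply Lemma 2, and let $\eta\to0$ and $L'\to L$.

*Upper bound.* Let the Defender track (16). Take $\Xi$ from Lemma 6 and add the vectors $\pm4e_1,\pm4e_2$, on which $\mathcal H\le24$. Apply Lemma 4 with $\eta\le0.1$.

Fix a sampling time $s<\tau<\infty$, and put $t=\tau-s$ and $f=F(A_s)$. If $t\ge L/w$, then $|x_\tau-P(A_s)|\le L\le wt$.

Suppose that $t<L/w$. By (15), one of the four added vectors satisfies

$$
\xi\cdot(A_\tau-A_s)\ge2\sqrt2\,|A_\tau-A_s|\ge\sqrt2\,f .
$$

Thus (12) gives $\sqrt2f\le24L/w+1.2f+\Gamma$, and so $f\le5(24L/w+\Gamma)$. The hypothesis of Lemma 6 therefore holds with

$$
\varepsilon=240\,\eta L/w+2\Gamma\ \ge\ 2\eta f+\Gamma .
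$$

Projection onto $[0,L]$ does not increase the distance to $x_\tau$. Hence

$$
|x_\tau-P(A_s)|\le\rho\,|x_\tau-P_*(A_s)|+(1-\rho)\Big|x_\tau-\frac L2\Big|\le wt+(1-\rho)\frac L2+C_*\varepsilon .
$$

The final bound holds at every sampling time before $\tau$. By Lemmas 1, 4 and 5, against every Attacker,

$$
J\le\mathbb E\max\Big\{\Psi_\sigma,\ (1-\rho)\frac L2\Big\}+C_*\Big(\frac{240\,\eta L}{w}+2\eta+2C\sigma^2\Big)+w\delta .
$$

Let $\sigma\to0$, and then $\eta,\delta\to0$. ∎

The second term in (17) is the lead that a runner of speed $w_*$ gains over one of speed $w$ between the midpoint and an end of the Target. In this sense, vanishing jitter multiplies the speed of a patient Attacker by at least $\varphi^{5/2}$.

The exponential wait is necessary. If $\kappa<\infty$, apply (12) with the four vectors from the proof of Theorem 1. This gives

$$
|x_\tau-x_s|\le w(\tau-s)+\big((1+2\eta)\kappa+\Gamma\big)/p .
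$$

Tracking the point of $I$ nearest to $x$ then shows that $\limsup_{\sigma\to0} V_\sigma^+\le\max\{V_0,\kappa/p\}$. Since $\kappa>0$ is arbitrary, a deadline of size $e^{o(1/\sigma^2)}$ leaves the Attacker no more than $V_0$ in the limit.

## V. NUMERICAL EXAMPLES

The numbers in this section are evaluations of (3), (6) and (17). The critical speed depends only weakly on the translation speed.

| $b=v_T/v_A$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Bound $1+b$ in A2 | 1 | 1.25 | 1.5 | 1.75 |
| Critical speed $w_*$ | 3.330 | 3.344 | 3.384 | 3.449 |

Consider the two scenarios of [5], with $v_D=1$, $v_A=0.6$, $v_T=0.35$, $L=1$ and $z_0=0.5$. Here $w=5/3$, $b=7/12$ and $w_*\approx3.403$. The second term of (17) is approximately $0.255$, and the launch point is near $(0.70,\,0.36)$.

### A. Attacker Winning Scenario

From $A_0=(0,\,0.15)$, a straight run to the rear end gives $V_0\approx0.192$. Under small jitter the Attacker does better by passing up this immediate win. Withdrawing to the launch point raises the limiting miss distance to about $0.255$.

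### B. Defender Winning Scenario

From $A_0=(0.75,\,0.2)$, the Defender wins the noise-free game. Under small jitter the limiting miss distance is again about $0.255$. To win in the limit, the Defender needs $v_D\ge v_*\approx2.04$, whereas A2 asks only for $v_D>0.95$.

## VI. CONCLUSIONS

We determined the small-noise limit of guarding a translating segment with an attached Defender, under isotropic Brownian jitter and the speed assumptions of [5]. Without a deadline, the noise-free winning region survives exactly when $v_D\ge v_*$, where

$$
\varphi^{5/2}v_A\le v_*\le\varphi^{5/2}v_A+v_T .
$$

Below this speed, an Attacker that can wait exponentially long secures a fixed fraction of the Target's length from every initial state off the line.

The finite Target is solved at all admissible speeds, including the critical one. For the infinite Target without a deadline, the single case $w=w_*$ remains open. Other directions include anisotropic or time-correlated jitter, random rotation of the Target, and curved perimeters.

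## REFERENCES

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] D. Shishika and V. Kumar, "A review of multi agent perimeter defense games," in *Decision and Game Theory for Security (GameSec)*, 2020.

[3] A. Von Moll, M. Pachter, D. Shishika, and Z. Fuchs, "Guarding a circular target by patrolling its perimeter," in *IEEE Conference on Decision and Control*, 2020.

[4] M. Otte and R. Groß, "Multi-defender single-attacker perimeter defense game on a cylinder: Special case in which the attacker starts at the boundary," arXiv:2602.11977, 2026.

[5] G. Das and D. Shishika, "Guarding a translating line with an attached defender," arXiv:2207.04098, 2022.

[6] G. Das, M. Dorothy, Z. I. Bell, and D. Shishika, "Guarding a non-maneuverable translating line with an attached defender," arXiv preprint, 2022.

[7] M. Pachter and Y. Yavin, "A stochastic homicidal chauffeur pursuit-evasion differential game," *Journal of Optimization Theory and Applications*, vol. 34, 1981.

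[8] W. H. Fleming, "The convergence problem for differential games, II," in *Advances in Game Theory*. Princeton University Press, 1964.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, 1998.

[10] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM Journal on Control and Optimization*, vol. 27, 1989.

[11] D. Criens and F. Fuchs, "Risk-sensitive exit-time control for stochastic differential equations with path-dependent coefficients," arXiv:2607.18192, 2026.

[12] A. Arapostathis, A. Biswas, and V. S. Borkar, "Controlled equilibrium selection in stochastically perturbed dynamics," *Annals of Probability*, vol. 46, 2018.
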